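\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short proof of the Ball--Marsden--Slemrod obstruction for $L^1$ controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Boussa\"{i}d, Caponigro, and Chambrion proved that, for a bilinear system in a Banach space with a drift generating a $C^0$-semigroup and a bounded control operator, the states attainable from a given point with $L^1_{loc}$ controls lie in a countable union of compact sets. We give a short elementary proof of this theorem, with no series expansion or successive approximation of the solutions.
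\end{abstract}

\section{INTRODUCTION}

\subsection{Bilinear control systems}

This note concerns the system
\begin{equation}\label{EQ_system}
\dot\psi(t)=A\psi(t)+u(t)B\psi(t),\qquad \psi(0)=\psi_0,
\end{equation}
whose state lies in a real or complex Banach space $X$ and whose control $u$ belongs to $L^1_{loc}:=L^1_{loc}([0,+\infty),\mathbf{R})$.

\begin{assumption}\label{ASS}
$A$ is the generator of a $C^0$-semigroup $(e^{tA})_{t\geq 0}$ on $X$, and $B:X\to X$ is linear and bounded.
\end{assumption}

\begin{definition}
A \emph{mild solution} of \eqref{EQ_system} is a continuous function $\psi:[0,+\infty)\to X$ which satisfies the Duhamel formula
\begin{equation}\label{EQ_Duhamel}
\psi(t)=e^{tA}\psi_0+\int_0^t u(s)\,e^{(t-s)A}B\psi(s)\,\mathrm{d}s,\quad t\geq 0.
\end{equation}
\end{definition}

Well-posedness is classical (see \cite[Section 2]{BMS}, or Remark~\ref{REM_wellposed} below).

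\begin{proposition}\label{PRO_wellposed}
Under Assumption~\ref{ASS}, system \eqref{EQ_system} has exactly one mild solution for each $\psi_0$ in $X$ and each $u$ in $L^1_{loc}$. We write it $t\mapsto\Upsilon^u_{t,0}\psi_0$.
\end{proposition}

\begin{definition}
The \emph{attainable set} from $\psi_0$ with controls in $\mathcal{U}\subset L^1_{loc}$ is
$$
\mathcal{A}(\psi_0,\mathcal{U})=\{\Upsilon^u_{t,0}\psi_0\mid t\geq 0,\ u\in\mathcal{U}\}.
$$
\end{definition}

Our purpose is to give a simpler proof of the following result of Boussa\"{i}d, Caponigro, and Chambrion.

\begin{thm}[Theorem 2 in \cite{BCC}]\label{THM_main}
Under Assumption~\ref{ASS}, for each $\psi_0$ in $X$, countably many compact subsets of $X$ suffice to cover $\mathcal{A}(\psi_0,L^1_{loc})$.
\end{thm}

\subsection{The Ball--Marsden--Slemrod obstruction}

When $X$ has infinite dimension, Theorem~\ref{THM_main} and Baire's theorem show that the attainable set has empty interior, so that exact controllability fails. The first result of this kind dates from 1982.

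\begin{thm}[Theorem 3.6 in \cite{BMS}]
Under Assumption~\ref{ASS}, for each $\psi_0$ in $X$, countably many compact subsets of $X$ suffice to cover $\mathcal{A}(\psi_0,\cup_{p>1}L^p_{loc})$.
\end{thm}

Turinici \cite{Turinici} adapted this to the Schr\"odinger equation by passing to the cone spanned by the attainable set. The argument of \cite{BMS} extracts weakly convergent subsequences of controls. Bounded sequences in $L^1$ need not have any, and the case $p=1$ was left open \cite[Remark 3.8]{BMS}.

It was settled in \cite{BCC_JFA}, by admitting Radon measures as controls, and more directly in \cite{BCC}. The latter proof has three parts. The solution is expanded in a Dyson series. Each term is shown to range in a totally bounded set, by induction and with a partition of unity. Finally a factorial estimate controls the tail uniformly. Chambrion and Thomann \cite{CT} extended this scheme to semilinear equations. Dirr \cite{Dirr} treated semilinear systems through a general compactness principle for fixed point maps, which again proves compactness for each iterate and then passes to the limit.

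Here we work with the solutions themselves. We divide each trajectory by $\exp(\lambda\int_0^t|u|)$, with $\lambda$ large, and collect in a single set $R$ the values taken on $[0,T]$ by all the rescaled trajectories. One application of \eqref{EQ_Duhamel} then shows that \emph{if finitely many balls of radius $r$ cover $R$, so do finitely many balls of radius $r/2$}. The same estimate shows that $R$ is bounded, and the theorem follows. No series, Gronwall lemma, partition of unity, or weak compactness is involved.

The ingredients are classical. Exponential weights go back to Bielecki \cite{Bielecki}. Obtaining compactness from a strict decrease of a measure of noncompactness is the idea behind Darbo's theorem \cite{Darbo}, and it is commonly combined with such weights for semilinear inclusions \cite{KOZ}. Approximating the Duhamel integral in a finite dimensional space is the role of the partition of unity in \cite[Lemma 12]{BCC}. We use instead the distance to a subspace, as in the theory of Kolmogorov widths (see \cite{ZFB} for widths of attainable sets). Our contribution is to apply these ideas to $R$, with a weight that \emph{depends on the control}. This dependence lets us treat all $L^1$ controls at once, whereas the weighted norms used in \cite{Dirr} for $p>1$ are noted there to fail for $p=1$.

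\subsection{Content}

Section~\ref{SEC_facts} lists the textbook facts that we need. Section~\ref{SEC_rescaled} introduces the rescaled trajectories and establishes the covering property. Theorem~\ref{THM_main} is deduced in Section~\ref{SEC_proof}.

\section{BASIC FACTS IN BANACH SPACES}\label{SEC_facts}

\subsection{Semigroups and totally bounded sets}

For a $C^0$-semigroup, every orbit $t\mapsto e^{tA}x$ is continuous and $\|e^{tA}\|$ is bounded on bounded intervals \cite[Section 1.2]{Pazy}.

All balls are open balls of $X$. A set is \emph{totally bounded} if, for each $r>0$, finitely many balls of radius $r$ cover it. Compact sets are totally bounded, and so are bounded subsets of finite dimensional subspaces. Since $X$ is complete, a totally bounded set has compact closure.

\subsection{Distance to a subspace}

For a finite dimensional subspace $E$ of $X$, put
$$
d_E(x)=\inf_{y\in E}\|x-y\|.
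$$
This is the norm of the image of $x$ under the quotient map $X\to X/E$, which is linear and bounded. Hence $d_E$ is a seminorm, $d_E(x)\leq\|x\|$, and
\begin{equation}\label{EQ_triangle}
d_E\left(\int_0^t f(s)\,\mathrm{d}s\right)\leq\int_0^t d_E(f(s))\,\mathrm{d}s
\end{equation}
for every Bochner integrable $f:[0,t]\to X$.

\section{RESCALED TRAJECTORIES}\label{SEC_rescaled}

\subsection{The weight}

Let Assumption~\ref{ASS} hold, and fix $\psi_0$ in $X$ and $T>0$. Choose $\lambda>0$ so large that the operators $L_t=\lambda^{-1}e^{tA}B$ satisfy
$$
\|L_t\|\leq 1/8\quad\mbox{for } 0\leq t\leq T.
$$
For $u$ in $L^1_{loc}$, define
$$
w_u(t)=\exp\left(\lambda\int_0^t|u(s)|\,\mathrm{d}s\right),\qquad
x_u(t)=\frac{\Upsilon^u_{t,0}\psi_0}{w_u(t)},
$$
and let
$$
R_T=\{x_u(t)\mid 0\leq t\leq T,\ u\in L^1_{loc}\}.
$$

\begin{lemma}\label{LEM_estimate}
For every finite dimensional subspace $E$ of $X$, every $u$ in $L^1_{loc}$, and every $t$ in $[0,T]$,
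\begin{equation}\label{EQ_estimate}
d_E(x_u(t))\leq d_E(e^{tA}\psi_0)+\sup_{0\leq s\leq t}d_E(L_{t-s}x_u(s)).
\end{equation}
\end{lemma}

\begin{proof}
Dividing \eqref{EQ_Duhamel} by $w_u(t)$ gives
$$
x_u(t)=\frac{e^{tA}\psi_0}{w_u(t)}+\int_0^t\frac{\lambda u(s)w_u(s)}{w_u(t)}\,L_{t-s}x_u(s)\,\mathrm{d}s.
$$
The function $w_u$ is absolutely continuous on $[0,T]$, with derivative $\lambda|u|w_u$ almost everywhere. Thus
\begin{equation}\label{EQ_mass}
\int_0^t\frac{\lambda|u(s)|w_u(s)}{w_u(t)}\,\mathrm{d}s=1-\frac{1}{w_u(t)}\leq 1.
\end{equation}
Since $w_u(t)\geq 1$, the claim follows from \eqref{EQ_triangle} and \eqref{EQ_mass}.
\end{proof}

\subsection{A covering property}

\begin{lemma}\label{LEM_cover}
The set $R_T$ is totally bounded.
\end{lemma}

\begin{proof}
We first check that one ball covers $R_T$. For each $u$, the number $m_u=\max_{[0,T]}\|x_u\|$ is finite by continuity. Taking $E=\{0\}$ in \eqref{EQ_estimate}, we get
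$$
m_u\leq\max_{0\leq t\leq T}\|e^{tA}\psi_0\|+\frac{m_u}{8},
$$
which bounds $m_u$ independently of $u$.

It now suffices to show that the radius of any finite cover can be halved. Suppose that the balls of radius $r$ centered at $y_1,\ldots,y_N$ cover $R_T$. The $N+1$ continuous curves
$$
t\mapsto e^{tA}\psi_0,\quad t\mapsto L_ty_1,\quad\ldots,\quad t\mapsto L_ty_N,
$$
with $t$ in $[0,T]$, have compact images. Cover these images by finitely many balls of radius $r/8$, and let $E$ be the linear span of the centers. Then $d_E<r/8$ along each curve.

Given $x$ in $R_T$, pick $i$ with $\|x-y_i\|<r$. For every $\tau$ in $[0,T]$,
$$
d_E(L_\tau x)\leq d_E(L_\tau y_i)+\|L_\tau(x-y_i)\|<\frac r8+\frac r8.
$$
This applies in particular to $x=x_u(s)$ and $\tau=t-s$ in \eqref{EQ_estimate}. Therefore
$$
d_E(x_u(t))<\frac r8+\frac r4=\frac{3r}{8}
$$
for all $u$ in $L^1_{loc}$ and all $t$ in $[0,T]$.

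So each point of $R_T$ is at distance less than $3r/8$ from some point of $E$. As $R_T$ is bounded, these points of $E$ form a bounded subset of a finite dimensional space, and finitely many balls of radius $r/8$ cover them. The balls of radius $r/2$ with the same centers cover $R_T$.
\end{proof}

\section{PROOF OF THEOREM \ref{THM_main}}\label{SEC_proof}

By Lemma~\ref{LEM_cover}, the closure of $R_T$ is compact for every $T>0$. Hence, for all positive integers $T$ and $n$, the set
$$
K_{T,n}=\{\alpha x\mid 0\leq\alpha\leq n,\ x\in\overline{R_T}\}
$$
is compact, being a continuous image of $[0,n]\times\overline{R_T}$. Given $t\geq 0$ and $u$ in $L^1_{loc}$, choose a positive integer $T\geq t$ and then, with the corresponding $\lambda$, an integer $n\geq w_u(t)$. We have
$$
\Upsilon^u_{t,0}\psi_0=w_u(t)\,x_u(t)\in K_{T,n}.
$$
Thus the countable family $(K_{T,n})_{T,n\geq 1}$ covers $\mathcal{A}(\psi_0,L^1_{loc})$, and Theorem~\ref{THM_main} is proved.

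\begin{remark}
The states reached in time at most $T$ with $\|u\|_{L^1([0,T])}\leq l$ all lie in one set $K_{T,n}$, namely any with $n\geq e^{\lambda l}$. This is the bounded form of the result obtained in \cite{BCC}. Moreover, the union of the $K_{T,n}$ is stable under multiplication by positive numbers, so it also contains the cone $\cup_{\alpha>0}\,\alpha\mathcal{A}(\psi_0,L^1_{loc})$.
\end{remark}

\begin{remark}\label{REM_wellposed}
The same weight gives Proposition~\ref{PRO_wellposed}, by Bielecki's argument. Fix $u$ and $T$, and endow $C([0,T],X)$ with the equivalent norm $\max_t\|\psi(t)\|/w_u(t)$. The right-hand side of \eqref{EQ_Duhamel} maps this space into itself by dominated convergence. By \eqref{EQ_mass} and $\|L_t\|\leq 1/8$, it is a contraction of ratio at most $1/8$. It therefore has a unique fixed point, for each $T>0$.
\end{remark}

\end{document}
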